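# Variance reduction by sorting for kernel estimation of a distribution function with a correct, refitted index

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a response that is missing at random, Hu, Follmann & Qin (2011) estimate the distribution function by smoothing along a logistic index. The index is refitted at each threshold, and the recommended bandwidth has order $1/N$. The resulting curve need not be monotone, and we ask what happens when it is sorted. We assume a fixed number $d\ge2$ of bounded continuous covariates, an index that determines the conditional distribution at each threshold, a kernel with exponential tails, and smoothness and overlap conditions. Sorting then strictly lowers the asymptotic variance. The error due to using few neighbours is asymptotically independent across nearby thresholds, and sorting or isotonic regression removes all of it. The same holds for matching with one donor, which becomes efficient when responses are missing completely at random. A variant of the kernel weights becomes efficient whenever the logistic selection model is correct. Under the same conditions, the first crossing of the unsorted curve underestimates a quantile by exact order $(\log N/N)^{1/2}$.

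**Keywords:** distribution function; ignorable missingness; isotonic regression; matching; monotone rearrangement; quantile; working index

## 1 Introduction

Covariates can help to recover the distribution of an incompletely observed response, and a scalar index makes it practical to smooth over many of them. We consider independent copies $(X_i,Y_i,\delta_i)$, $i=1,\dots,N$, where $X_i\in\mathbb R^d$ is always recorded and $Y_i$ is recorded only for the complete cases, $\delta_i=1$. Missingness is ignorable:

$$\Pr(\delta=1\mid X,Y)=\pi(X).$$

Write $Q(y\mid x)=\Pr(Y\le y\mid X=x)$. The targets are $F(y)=E\,Q(y\mid X)$ and its quantiles $\xi_\alpha$.

Kuk (1993) and Cheng & Chu (1996) estimated $F$ by averaging a kernel estimate of $Q$. The kernel dimension reduction (KDR) estimator of Hu et al. (2011) smooths along an index instead. Two details of their procedure motivate this paper. First, the bandwidth is the range of the index divided by the number of complete cases, so each local average effectively uses a bounded number of responses. Second, the index comes from a logistic regression of $I[Y\le y]$ on $X$, so it changes with $y$. The estimates at different thresholds therefore need not be in increasing order. The obvious repair is to sort them. What does sorting do to their accuracy?

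Earlier work suggests that it does nothing to first order. Sorting, or monotone rearrangement, was studied by Dette et al. (2006) and Chernozhukov et al. (2010). The latter show that it preserves the limit law when the target has a positive derivative and the initial estimator satisfies a functional limit theorem. Westling et al. (2020) prove equivalence for isotonic regression under a weaker, local equicontinuity condition.

There is, however, excess variance to remove. Matching with a fixed number of neighbours has a variance penalty (Abadie & Imbens, 2006), which persists with an estimated score (Abadie & Imbens, 2016; Yang & Kim, 2017). It can be reduced by rematching (Hui & Chan, 2026), or removed by letting the number of neighbours diverge (Lin et al., 2023; He & Han, 2024).

We show that sorting removes the whole penalty without adding neighbours, provided that $d\ge2$, the index is correct, and the regularity conditions in the appendix hold. The reason is as follows. Each time $y$ passes an observed response, the fitted coefficients move by order $1/N$. This is also the spacing of the index values, so the neighbours change. About $N^{1/2}$ such moves occur while $F$ rises by one standard error, and sorting mixes the estimates over that range.

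Two familiar ideas are related. Averaging over perturbations stabilizes nearest neighbour rules (Hall & Samworth, 2005), and monotonization can alter the local limit of a nonparametric curve estimate (Anevski & Fougères, 2019). Here the perturbations come from the estimator's own refitting, and the gain is in the variance of a root-$N$ limit.

Section 2 defines the estimators and section 3 gives their properties. Section 4 works out an example, and section 5 discusses limitations. Proofs are in the appendix.

## 2 Methodology

Let $\tilde x=(1,x^T)^T$ and $\Lambda(t)=1/(1+e^{-t})$, and fix an interval $\mathcal I=[y_-,y_+]$. Let $\hat p_i=\Lambda(\hat\psi^T\tilde X_i)$ come from the logistic regression of $\delta$ on $X$. For $y\in\mathcal I$, let $\hat\beta(y)$ come from the logistic regression of $I[Y\le y]$ on $X$ over the complete cases. Both fits use maximum likelihood, without sample splitting. Put

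$$S_i=\Lambda\{\hat\beta(y)^T\tilde X_i\},\qquad b=R/n,$$

where $R$ is the range of the $S_i$ and $n=\sum_i\delta_i$.

Each unit $i$ sends weights $\omega_{ij}$, summing to one over $j$, to the complete cases. We consider three rules.

- **Rule 1 (KDR).** $\omega_{ij}\propto\delta_j\hat p_j^{-1}K\{(S_i-S_j)/b\}$, for a kernel $K$.
- **Rule 2 (modified KDR).** $\omega_{ij}\propto\delta_jI[j\ne i]\,K\{\hat p_j(S_i-S_j)/b\}$.
- **Rule 3 (one donor).** A complete case keeps its own weight. A nonrespondent sends its weight to the complete case with the nearest index value, with ties broken by label.

Rule 1 is that of Hu et al. (2011, equations (3) and (5)). Rule 2 moves the inverse probability from the height of the kernel to its width. A similar scaling of distances by weights is used in hashing (Schindelhauer & Schomaker, 2005). For each rule,

$$\hat F(y)=N^{-1}\sum_jW_jI[Y_j\le y],\qquad W_j=\sum_i\omega_{ij}.\tag{1}$$

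On the negligible event that a fit or a weight is undefined, we set the weights to zero.

The function $\hat F$ is constant between observed responses. Sorting puts its steps on $\mathcal I$ in order of height while keeping their lengths. The sorted quantile and distribution estimators are

$$\hat\xi^*_\alpha=y_-+\int_{\mathcal I}I[\hat F(y)<\alpha]\,dy,\qquad \hat F^*(y)=\sup\{\alpha\in[0,1]:\hat\xi^*_\alpha\le y\}.\tag{2}$$

## 3 Asymptotic properties

All results assume conditions (C1)–(C5) of the appendix. Let $\beta(y)$ and $p(x)=\Lambda(\psi_0^T\tilde x)$ be the population versions of the two logistic fits. The main restrictions are that $d\ge2$ and that the index is correct:

$$Q(y\mid x)=L\{y,\beta(y)^T\tilde x\}\tag{3}$$

for some smooth function $L$. This holds, for example, if the logistic model for $I[Y\le y]$ is true. The direction of the index may vary with $y$ or stay constant. The selection model $p$ may be wrong.

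The limits involve the weight received by a typical complete case. Fix $y$, and let $S=S(X)=\Lambda\{\beta(y)^T\tilde X\}$ have density $\lambda$. Let $c(y)$ be the length of the support of $S$ divided by $E\delta$. Given $x$, take a Poisson process on the line with rate $\lambda\{S(x)\}$. Mark its points independently from the law of $(X,\delta)$ given $S=S(x)$, and add a point at the origin with mark $(x,1)$.

Apply the chosen rule to these positions, with $p$ and $c(y)$ in place of $\hat p$ and $b$. Let $\mathcal W_y(x)$ be the total weight received by the added point, with mean $w_y(x)$ and variance $v_y(x)$. With $Q=Q(y\mid X)$, define

$$\phi_y=Q-F(y)+\delta w_y(X)(I[Y\le y]-Q)+a_y^TH_y^{-1}\delta\tilde X(I[Y\le y]-S),$$

$$H_y=E\{\pi S(1-S)\tilde X\tilde X^T\},\qquad a_y=E\{(1-\pi w_y)\dot L\tilde X\}.$$

Here $\dot L$ is the derivative of $L$ in its second argument, evaluated at $(y,\beta(y)^T\tilde X)$. Finally, put $f=F'$ and

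$$\sigma^2(y)=E\phi_y^2,\qquad \tau^2(y)=E\{\pi v_yQ(1-Q)\}.$$

### Theorem 1

*Assume (C1)–(C5), use any of the three rules, and let $y_0$ be interior to $\mathcal I$. Then $\tau(y_0)>0$. For fixed $k$, let $y_1<\dots<y_k$ be nonrandom thresholds within $O(N^{-1/2})$ of $y_0$ and at least $N^{-3/4}$ apart. Then*

$$\big(N^{1/2}\{\hat F(y_r)-F(y_r)\}\big)_{r\le k}\ \Rightarrow\ \big(\sigma(y_0)G_0+\tau(y_0)G_r\big)_{r\le k},$$

*where $G_0,\dots,G_k$ are independent standard normal variables.*

**Remark 1.** At one threshold the variance is $\sigma^2+\tau^2$. The term $\tau^2$ is the counterpart of the matching penalty. It is absent from Theorem 1 of Hu et al. (2011), whose proof replaces kernel denominators by their limits and so needs $Nb\to\infty$. The case $k=2$ shows that the equicontinuity required by the equivalence theorems cited in section 1 fails.

The next theorem is the main result.

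### Theorem 2

*Assume (C1)–(C5) and use any of the three rules. There is $\kappa>0$, depending only on $d$, such that for $y$ and $\xi_\alpha$ interior to $\mathcal I$,*

$$\hat F^*(y)-F(y)=N^{-1}\sum_i\phi_y(X_i,Y_i,\delta_i)+O_p(N^{-1/2-\kappa}),$$

$$\hat\xi^*_\alpha-\xi_\alpha=-\{Nf(\xi_\alpha)\}^{-1}\sum_i\phi_{\xi_\alpha}(X_i,Y_i,\delta_i)+O_p(N^{-1/2-\kappa}).$$

*Thus sorting lowers the asymptotic variance at $y$ from $\sigma^2(y)+\tau^2(y)$ to $\sigma^2(y)$. On every compact interval interior to $\mathcal I$, the process $N^{1/2}(\hat F^*-F)$ converges weakly, in the supremum norm, to a centred Gaussian process with covariance $E\phi_y\phi_{y'}$.*

*The same conclusions hold for the $L^2(\mathcal I)$ projection of $\hat F$ onto nondecreasing functions, and for its quantiles.*

When only ignorability is assumed, the efficiency bound for $F(y)$ is (Hahn, 1998)

$$\sigma^2_{\rm eff}(y)=F(y)\{1-F(y)\}+E\{(\pi^{-1}-1)Q(1-Q)\}.$$

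We call an estimator efficient if it has the corresponding influence function $Q-F(y)+\delta(I[Y\le y]-Q)/\pi$.

### Corollary

*Assume (C1)–(C5), and write $\pi_S=E(\pi\mid S)$.*

*(i) For rule 2, $w_y=p^{-1}/E(\pi/p\mid S)$. If $p=\pi$, then $\hat F^*$ is efficient.*

*(ii) For rule 3, $w_y=1/\pi_S$, and the variance removed by sorting is*

$$\tau^2(y)=\tfrac12E\{(\pi_S^{-1}-\pi_S)Q(1-Q)\}.$$

*(iii) If $\pi$ is constant, then $\hat F^*$ is efficient under all three rules.*

For quantiles, inverting the curve without sorting changes the rate of convergence.

### Theorem 3

*Assume (C1)–(C5), use any of the three rules, and let $\xi_\alpha$ be interior to $\mathcal I$. Put $\hat\xi_\alpha=\inf\{y\in\mathcal I:\hat F(y)\ge\alpha\}$. There are constants $0<c_1<c_2$ such that*

$$\Pr\big\{c_1\le(N/\log N)^{1/2}(\xi_\alpha-\hat\xi_\alpha)\le c_2\big\}\to1.$$

**Remark 2.** For quantiles, Hu et al. (2011) hold the index fixed at a pilot threshold. Theorem 3 does not apply to that procedure. Its curve is already monotone, so it also gains nothing from sorting.

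## 4 An example

Let $X$ be uniform on $[0,1]^2$, let $Y$ be the first covariate plus an independent standard logistic error, and let $\pi\in(0,1)$ be constant. Conditions (C1)–(C4) hold on every compact interval. At the median, $E\{Q(1-Q)\}=\tanh(1/4)$. The Corollary gives these asymptotic variances for rule 3.

| $\pi$ | Unsorted | Sorted | Reduction |
|---|---|---|---|
| 0.8 | 0.366 | 0.311 | 15% |
| 0.5 | 0.679 | 0.495 | 27% |
| 0.2 | 1.817 | 1.230 | 32% |

The second covariate is independent of everything else, yet it is needed for the gain. Matching on the first covariate alone uses the same donors at every threshold. That estimator is monotone and has the larger variance, by the formula of Abadie & Imbens (2006) for a scalar covariate. Adding the irrelevant covariate to the index and sorting gives the efficiency bound.

## 5 Discussion

Under our conditions, a bandwidth of order $1/N$ adds noise to the KDR estimator, refitting makes the noise fluctuate rapidly with the threshold, and sorting averages it away.

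The results have limits. The proofs use (3), so they do not establish double robustness. They cover the two-sided exponential and logistic kernels but not the Gaussian kernel, and they hold for fixed $d$. They concern the estimator computed at every threshold, so sorting a few widely spaced values is not covered. The exponent $\kappa$ from the proof is small, and we have not studied how much of the gain appears at moderate sample sizes.

## APPENDIX: PROOFS

The regularity conditions are as follows. The *slope* of a coefficient vector means its last $d$ coordinates.

- **(C1)** $d\ge2$ is fixed. The covariate lies in a compact convex set $\mathcal X$, on which it has a Lipschitz density bounded away from zero.
- **(C2)** $\pi$ is Lipschitz and bounded away from 0 and 1.
- **(C3)** On $\mathcal I\times\mathcal X$, $Q$ is bounded away from 0 and 1, $\partial Q/\partial y$ is bounded away from 0 and $\infty$, and $\partial^2Q/\partial y^2$ is bounded.
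- **(C4)** Equation (3) holds with $L$ twice continuously differentiable on $\mathcal I\times\mathbb R$. The slope of $\beta(y)$ is nonzero for every $y\in\mathcal I$.
- **(C5)** For rules 1 and 2, $K$ is a symmetric density, $\log K$ is Lipschitz, and $K(t)\le Ce^{-|t|/C}$ for some $C$.

By the implicit function theorem, $\beta(y)$ is Lipschitz. Hence so are $c(y)$ and $H_y$.

The constant $C$ may increase from line to line, and $\kappa=\kappa(d)>0$ may decrease. An event is *overwhelming* if its complement has probability $O(N^{-A})$ for every $A$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le N^\varepsilon V$ is overwhelming for every $\varepsilon>0$. Such bounds, with uniform constants, hold simultaneously over polynomially many parameter values.

We use the inequalities of Hoeffding, Bernstein and Burkholder, the Mecke formula (Last & Penrose, 2017), and three further facts.

- **(F1) Talagrand's inequality** (Ledoux, 2001). Let $G$ be a convex function, with Euclidean Lipschitz constant $a$, of independent variables each confined to an interval of length one. Then $\Pr(|G-EG|>t)\le C\exp\{-t^2/(Ca^2)\}$.
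- **(F2) Normal approximation** (Chen et al., 2011). A sum of independent centred variables bounded by $a$ is within Wasserstein distance $Ca$ of the centred normal law with the same variance.
- **(F3) Le Cam's coupling.** Independent Bernoulli variables with means $q_j$ can be coupled to independent Poisson variables with the same means, with failure probability at most $\sum q_j^2$.

### A.1 Bounds on the weights

For $\theta=(\beta,\psi,c)$, compute the weights with index $S_\beta(x)=\Lambda(\beta^T\tilde x)$, selection model $\Lambda(\psi^T\tilde x)$ and bandwidth $c/N$. Let $\Theta_y$ be the ball of radius $\rho=N^{-1/(2d)}$ about $\theta(y)=(\beta(y),\psi_0,c(y))$. On these balls the index has a uniformly bounded density.

**Lemma 1.** *Simultaneously for $y\in\mathcal I$ and $\theta,\theta'\in\Theta_y$,*

$$\max_jW_j\prec1,\qquad \sum_{i,j}\omega_{ij}|S_i-S_j|\prec1,\qquad \sum_{i,j}|\omega_{ij}(\theta)-\omega_{ij}(\theta')|\prec1+N^2|\theta-\theta'|.$$

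*Proof.* First fix $\theta$. Let $r_i$ be the index distance from $i$ to the nearest complete case other than $i$. All three rules satisfy

$$\omega_{ij}\le C\exp\{N(Cr_i-|S_i-S_j|/C)\}.\tag{A.1}$$

Thus $\omega_{ij}\le N^{-2}$ unless $|S_i-S_j|\le C(r_i+N^{-1}\log N)$. Call $i$ *relevant* to $j$ in the latter case.

With overwhelming probability, any $N^\varepsilon$ consecutive units in index order include two complete cases, and no interval of length $1/N$ contains more than $N^\varepsilon$ units. Then $O(N^\varepsilon\log N)$ units lie within $2CN^{-1}\log N$ of $S_j$.

Any other relevant unit with $t<|S_i-S_j|\le2t$ has $r_i\ge t/(2C)$. An interval shorter than $t/(2C)$ containing such a unit has at most one complete case, and hence fewer than $N^\varepsilon$ units. A bounded number of these intervals covers each of the $O(\log N)$ dyadic shells. This proves the first bound.

Next split the ordered units into runs of between $N^\varepsilon$ and $3N^\varepsilon$ units. Each $r_i$ is at most the span of its run, so $\sum r_i\le3N^\varepsilon$. This gives the second bound.

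For rules 1 and 2, the logarithms of the nonzero unnormalized weights are $CN$-Lipschitz in $\theta$, which gives the third bound. For rule 3, suppose that the donor of $i$ changes somewhere in $|\theta'-\theta|\le h$. Then either $S_i$ is within $Ch$ of a midpoint of consecutive complete cases, or the donor is within $Ch$ of another unit.

Given the complete cases, the number of nonrespondents of the first kind is dominated by a binomial variable with mean at most $CN^2h$. Revealing the units in turn gives the same domination for the number of units within $Ch$ of a unit with a smaller label. At most three times that many units are within $Ch$ of any other unit, and each serves $O_\prec(1)$ nonrespondents. So the third sum is $O_\prec(1+N^2h)$ throughout the ball.

Applying these bounds on a net of mesh $N^{-2}$, with dyadic radii $h$, makes all three simultaneous. ∎

We also need a local version of the weights. For $M\ge1$, let each unit apply its rule only to complete cases within index distance $M/N$, sending nothing if none is available. Call the resulting totals $W_j^M$, and put $W_j^\circ=\min(W_j^M,M^{1/4})$. Define $\mathcal W^M$ and $\mathcal W^\circ$ likewise in the Poisson model, with distance $M$. The restriction changes a unit's outgoing weights, in total, by at most twice the weight it originally sent beyond that distance.

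### A.2 The Poisson model and proof of the Corollary

**Lemma 2.** *Every moment of $\mathcal W_y(x)$ is bounded uniformly in $y$ and almost every $x$. Moreover, $\inf_y\tau(y)>0$ and*

$$E\{\mathcal W_y(X)-\mathcal W_y^\circ(X)\}^2\le CM^{-1/2}.$$

*Proof.* Write $\lambda\le C$ for the rate. The distance from a given location to the nearest complete case exceeds $t$ with probability at most $e^{-\lambda t/C}$. By (A.1), the expected weight passed between two inserted points at distance $t$ is therefore at most $Ce^{-\lambda t/C}$.

Let $U_k$ be the weight that the origin receives from the other points with $k\le\lambda|t|<k+1$. The Mecke formula gives $EU_k\le Ce^{-k/C}$, and $U_k$ is at most a Poisson count with mean 2. Hence

$$EU_k^q\le(EU_k\,EU_k^{2q-1})^{1/2}\le C_qe^{-k/C}.$$

Minkowski's inequality now bounds the moments.

Each point sends expected weight at most $Ce^{-\lambda M/C}$ beyond distance $M$. The same bound holds for the weight that the origin receives from beyond $M$. Thus

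$$E|\mathcal W-\mathcal W^M|\le C(1+\lambda M)e^{-\lambda M/C}\le C/(\lambda M).$$

Since $S\in[0,1]$, we have $E\{1/\lambda(S)\}\le1$. Averaging over $X$ and using the fourth moment for the cap at $M^{1/4}$ proves the stated inequality.

Finally, $\lambda(S)\ge1/2$ with probability at least $1/2$. At these rates, for fixed $k$ and $A$, there is probability bounded below that $[0,1]$ contains $k$ nonrespondents and that $[-A,A]$ contains no complete case except the origin. For large $A$, Markov's inequality shows that, with conditional probability at least $1/2$, each of these nonrespondents sends at least half its weight to the origin. So $\Pr(\mathcal W\ge k/2)$ is bounded below for each $k$. Since $w_y\le C$, the variance is bounded below. ∎

*Proof of the Corollary.* In a stationary process, the expected weights sent and received per unit length are equal. Hence

$$E(\pi w_y\mid S)=1.\tag{A.2}$$

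For rule 2, the Mecke formula gives

$$w_y(x)=\lambda\int E\frac{K\{p(x)t/c(y)\}}{K\{p(x)t/c(y)\}+\Sigma}\,dt.$$

Here $\Sigma$ is the sum of the kernel weights of the other complete cases as seen from $t$, and its law depends only on $S(x)$. A change of variable shows that $p(x)w_y(x)$ depends only on $S(x)$. Then (A.2) gives the formula in (i).

For rule 3, the cell of the origin has length equal to half the sum of two independent exponential variables of rate $\lambda\pi_S$. The number of nonrespondents in it has mean $o=(1-\pi_S)/\pi_S$ and variance $o+o^2/2$. Since $Q$ is a function of $S$, (ii) follows.

If $\pi$ is constant, then $p=\pi$ and $w_y$ depends only on $S$, so (A.2) gives $w_y=1/\pi$. Whenever $w_y=1/\pi$, we have $a_y=0$ and $\phi_y$ is the efficient influence function. ∎

### A.3 Weights in different directions

Fix $y_0\in\mathcal I$, and omit it from $\Theta,w,v,H,a,\tau$ and $f$. Constants will not depend on $y_0$. Put

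$$\zeta_j(\theta)=W_j(\theta)-\delta_jw(X_j).$$

The next lemma uses local Poisson approximation in the manner of Penrose & Yukich (2003).

**Lemma 3.** *For each $\gamma\in(0,1)$ there is $\kappa=\kappa(\gamma,d)>0$ such that, for any nonrandom function $\chi$ bounded by $C$, simultaneously over $\Theta$,*

$$N^{-1}\sum_j\chi(X_j)\zeta_j(\theta)\prec N^{-\kappa},\qquad N^{-1}\sum_j\chi(X_j)\zeta_j(\theta)^2-E(\chi\pi v)\prec N^{-\kappa}.$$

*Simultaneously over pairs in $\Theta$ whose index slopes make an angle of at least $N^{\gamma-1}/C$,*

$$N^{-1}\sum_j\zeta_j(\theta)\zeta_j(\theta')\prec N^{-\kappa}.$$

*Proof.* By Lemma 1 and a net, it suffices to treat fixed $\theta,\theta'$. Take $M=N^\mu$, where $4\mu=\min\{\gamma,1/(2d)\}$.

*Localization and concentration.* Lemma 1 gives $N^{-1}\sum|W_j-W_j^\circ|\prec M^{-1}$. Replacing $W_j$ by $W_j^\circ$ therefore changes each average by $O_\prec(M^{-3/4})$.

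Each new summand is bounded by $CM^{1/2}$, and depends only on units within $2M/N$ in one of the two indices. Resampling one unit thus changes the sum by at most $C_qM^{3/2}$ in $L^q$. Burkholder's inequality for the Doob martingale shows that each average is within $O_\prec(M^{3/2}N^{-1/2})$ of its expectation.

*Continuity of the local intensity.* Let $x_\perp$ be the projection of $x$ orthogonal to the slope of $\beta(y_0)$. The map $x\mapsto(S_\beta(x),x_\perp)$ is one-to-one, with inverse and Jacobian Lipschitz in $\beta$ and the index value. Let $g_\beta$ be the density of $(S_\beta(X),X_\perp,\delta)$, and put

$$\Delta(s)=\sum_\delta\int\sup_{\theta\in\Theta,\ |s'-s|\le C\rho}\big|g_\beta(s',x_\perp,\delta)-g_{\beta(y_0)}(s,x_\perp,\delta)\big|\,dx_\perp.$$

Each line with fixed $x_\perp$ meets $\mathcal X$ in an interval. The supremum is $O(\rho)$ except for $s$ within $O(\rho)$ of the two endpoints, where it is bounded. Hence $\int\Delta\le C\rho$.

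*Coupling.* Condition on $X_1=x$ and $\delta_1=1$, and put $s=S_{\beta(y_0)}(x)$. The weight $W_1^\circ(\theta)$ depends on the other units in the slab

$$\{x':N|S_\beta(x')-S_\beta(x)|\le2M\}.$$

By (F3), the units in the union of the slabs for $\theta$ and $\theta'$ can be replaced by a Poisson process with $N$ times the law of $(X,\delta)$ as intensity. The failure probability is $O(M^2/N)$.

Under the angle condition, the intersection of the slabs has expected count $O(M^2N^{-\gamma})$. Resampling it for the second slab makes the two processes independent, at that cost in probability.

In the coordinate $t=N\{S_\beta(x')-S_\beta(x)\}$, a slab process has intensity $g_\beta(S_\beta(x)+t/N,x_\perp,\delta)$. It can be coupled to the Poisson model on $|t|\le2M$ with failure probability at most $4M\Delta(s)$. On success, positions and response indicators agree, while covariates and parameters differ by $O(\rho)$. The logarithms of kernel weights then differ by $O(M\rho)$, so $|W_1^\circ-\mathcal W^\circ|\le CM^{5/4}\rho$. Under rule 3 the two weights are equal.

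Average over $x$ and apply Lemma 2. Up to an error $O\{M^3(\rho+N^{-\gamma})+M^{-1/4}\}$, we may replace $W_1^\circ(\theta)$ by $\mathcal W$. In the last average we may also replace $W_1^\circ(\theta')$ by a copy that is independent given $X_1$. The three expectations become $0$, $E(\chi\pi v)$ and $0$. ∎

### A.4 Expansion of the unsorted estimator

Write $Q_j(y)=Q(y\mid X_j)$, $e_j(y)=I[Y_j\le y]-Q_j(y)$, and $Z_N(y)=N^{-1/2}\sum_i\phi_y(X_i,Y_i,\delta_i)$.

The logistic scores and Hessians are averages of bounded variables, and each subinterval of $\mathcal I$ of length $1/N$ contains $O_\prec(1)$ responses. Hoeffding's inequality on a grid, strict concavity and Taylor expansion give, uniformly on $\mathcal I$,

$$\hat\beta(y)-\beta(y)=H_y^{-1}N^{-1}\sum_j\delta_j\tilde X_j\{I[Y_j\le y]-S_{\beta(y)}(X_j)\}+O_\prec(N^{-1})\prec N^{-1/2}.\tag{A.3}$$

Likewise $\hat\psi-\psi_0\prec N^{-1/2}$. Every point of $\mathcal X$ is within $O_\prec(N^{-1/d})$ of a sample point, so $Nb-c(y)\prec N^{-1/d}$. The fitted parameter therefore lies in $\Theta_y$ for all $y$, with overwhelming probability.

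Put

$$J=\{y\in\mathcal I:|y-y_0|\le N^{-2/5}\},\qquad \mathcal B=\{\beta:|\beta-\beta(y_0)|\le N^{-1/3}\}.$$

Let $\theta[\beta]=(\beta,\hat\psi,NR(\beta)/n)$, where $R(\beta)$ is the sample range of $S_\beta$. This map depends only on the $(X_i,\delta_i)$. With overwhelming probability it is $C$-Lipschitz and sends $\mathcal B$ into $\Theta$. Define

$$\eta_y(\beta)=N^{-1/2}\sum_j\zeta_j(\theta[\beta])e_j(y),\qquad \eta(y)=\eta_y\{\hat\beta(y)\}.$$

**Lemma 4.** *We have $\sup_{\mathcal I}|\hat F-F|\prec N^{-1/2}$. Uniformly for $y\in J$,*

$$N^{1/2}\{\hat F(y)-F(y)\}=Z_N(y_0)+\eta(y)+O_\prec(N^{-\kappa}).$$

*Proof.* Put $L_j=L\{y,\hat\beta(y)^T\tilde X_j\}$. By Lemma 1,

$$\sum_j(W_j-1)L_j=\sum_{i,j}\omega_{ij}(L_j-L_i)\prec1.$$

Expanding $L_j$ about $\beta(y)$ and using (3), we obtain

$$\begin{aligned}\hat F(y)-F(y)={}&N^{-1}\sum_j\{Q_j(y)-F(y)\}+N^{-1}\sum_jW_je_j(y)\\&+\Big\{N^{-1}\sum_j(1-W_j)\dot L_j\tilde X_j\Big\}^T\{\hat\beta(y)-\beta(y)\}+O_\prec(N^{-1}).\end{aligned}$$

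Given all $(X_i,\delta_i)$, the $e_j(y)$ are independent and centred. Hoeffding's inequality on nets in $(y,\theta)$, Lemma 1 and (A.3) give the first assertion.

For $y\in J$, Lemma 3 shows that the coefficient of $\hat\beta(y)-\beta(y)$ is $a+O_\prec(N^{-\kappa})$. Substitute (A.3) and $W_j=\delta_jw(X_j)+\zeta_j$. Apart from $\eta(y)$, what remains is a normalized sum of independent, centred, bounded terms. Each differs from its value at $y_0$ by a variable with variance $O(N^{-2/5})$. Bernstein's inequality on a grid shows that the sum is $Z_N(y_0)+O_\prec(N^{-1/5})$. ∎

### A.5 Renewal of the noise between thresholds

Set

$$\ell=N^{-3/4},\qquad m=\lfloor N^{1/\{16(d+1)\}}\rfloor.$$

The slope of $H^{-1}\tilde x$ is an affine function of $x$ whose linear part is uniformly positive definite. Since $d\ge2$, we can choose $x_0\in\mathcal X$ so that the slope of $u=H^{-1}\tilde x_0$ is at distance at least $1/C$ from the line spanned by the slope of $\beta(y_0)$. Within $\mathcal B$, the slopes of $\beta+ku/N$ and $\beta+k'u/N$ then make an angle of at least $|k-k'|/(CN)$.

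Let $\Phi$ be the standard normal distribution function.

**Lemma 5.** *Simultaneously for $\beta,\beta'\in\mathcal B$ and $y,y'\in J$ with $|y-y'|\le\ell$,*

$$\eta_y(\beta)\prec1,\qquad \eta_y(\beta)-\eta_{y'}(\beta')\prec N^{-1/4}+(N|\beta-\beta'|)^{1/2}.\tag{A.4}$$

*Simultaneously for $y\in J$, $t\in\mathbb R$, and all progressions $\beta+ku/N$, $1\le k\le m$, contained in $\mathcal B$,*

$$m^{-1}\sum_{k=1}^mI[\eta_y(\beta+ku/N)\le t]-\Phi(t/\tau)\prec N^{-\kappa}.\tag{A.5}$$

*Proof.* Since $\sum_j|e_j(y)-e_j(y')|\prec N\ell$, changing $y$ to $y'$ costs $O_\prec(N^{-1/4})$. By Lemma 1, moving $\beta$ to a net of mesh $N^{-2}$ costs $O_\prec(N^{-1/2})$, and

$$N^{-1}\sum_j\{W_j(\theta[\beta])-W_j(\theta[\beta'])\}^2\prec N^{-1}+N|\beta-\beta'|.$$

Hoeffding's inequality, conditional on the $(X_i,\delta_i)$, proves (A.4).

For (A.5), keep this conditioning and fix $y,\beta,t$. Write $\zeta_{jk}$ and $\eta_k$ for the values at $\beta+ku/N$. The function

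$$G=m^{-1}\sum_k(\eta_k-t)_+$$

is convex in $(e_j(y))_j$. Its squared Lipschitz constant is at most

$$m^{-2}\sum_{k,k'}\Big|N^{-1}\sum_j\zeta_{jk}\zeta_{jk'}\Big|\prec N^{-\kappa}+m^{-1/2}.$$

Here we used Lemma 3 when $|k-k'|\ge m^{1/2}$, and Lemma 1 otherwise. By (F1), $G$ is within $O_\prec(N^{-\kappa})$ of its conditional mean.

By Lemma 3, each $\eta_k$ has conditional variance $\tau^2+O_\prec(N^{-\kappa})$. Its summands are $O_\prec(N^{-1/2})$. Thus (F2) gives

$$G=E(\tau G_0-t)_++O_\prec(N^{-\kappa}),$$

with $G_0$ standard normal. Nets and (A.4) make this simultaneous in $y,\beta,t$. Difference quotients in $t$, with step $N^{-\kappa/2}$, bound the empirical distribution of the $\eta_k$ from both sides. This proves (A.5) with a smaller $\kappa$. ∎

The difficulty is that $\hat\beta(y)$ and the function $\eta_y(\cdot)$ depend on the same responses. We handle it by revealing the responses in increasing order. Let $\mathcal F_y$ be generated by all $X_j$, $\delta_j$ and $\delta_jI[Y_j\le y']$ for $y'\le y$. Both $\hat\beta(y)$ and $\eta_y(\cdot)$ are $\mathcal F_y$-measurable.

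**Lemma 6.** *For each $y$ with $y,y+\ell\in J$, with constants independent of $y$,*

$$\sup_t\big|\Pr\{\eta(y+\ell)\le t\mid\mathcal F_y\}-\Phi(t/\tau)\big|\prec N^{-\kappa}.$$

*Proof.* Put $B_j=\delta_jI[y<Y_j\le y+\ell]$ and $V=\sum_jB_j\tilde X_j$, so that $V\prec N^{1/4}$. Subtracting the logistic score equations at $y$ and $y+\ell$ gives

$$\hat\beta(y+\ell)=\hat\beta(y)+\hat H^{-1}V/N+O_\prec(N^{-3/2}),$$

where $\hat H=H+O_\prec(N^{-2/5})$ is the empirical information matrix at $\hat\beta(y)$. By (A.4),

$$\eta(y+\ell)=\Xi(V)+O_\prec(N^{-1/4}),\qquad \Xi(V)=\eta_y\{\hat\beta(y)+\hat H^{-1}V/N\}.\tag{A.6}$$

The function $\Xi$ is $\mathcal F_y$-measurable.

We next show that the conditional law of $V$ is nearly invariant under small shifts along $\tilde x_0$. Given $\mathcal F_y$, the $B_j$ are independent. For complete cases with $Y_j>y$, their means lie between $\ell/C$ and $C\ell$. Let $D$ consist of those cases that also satisfy $|X_j-x_0|\le m^{-2}$. With overwhelming probability, $|D|\ge Nm^{-2d}/C$.

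By (F3), replacing $(B_j)_{j\in D}$ by Poisson variables costs at most $CN\ell^2=CN^{-1/2}$ in total variation. Their contribution to $V$ becomes a sum of a Poisson number of independent, identically distributed vectors, each within $m^{-2}$ of $\tilde x_0$. The Poisson mean satisfies $\nu\ge N^{1/4}m^{-2d}/C$.

Shifting this Poisson law by one changes it, in total variation, by its largest atom, which is at most $\nu^{-1/2}$. Adding $k\le m$ further vectors therefore costs at most $m\nu^{-1/2}\le CN^{-1/16}$. Let $V_k$ be $V$ plus $k$ such independent vectors. We have shown that

$$|V_k-V-k\tilde x_0|\le1/m,$$

and that the conditional laws of $V_k$ and $V$ are within $CN^{-1/16}$ in total variation. Consequently,

$$\Pr\{\Xi(V)\le t\mid\mathcal F_y\}=E\Big\{m^{-1}\sum_kI[\Xi(V_k)\le t]\Bigm|\mathcal F_y\Big\}+O(N^{-1/16}).$$

With $\beta'=\hat\beta(y)+\hat H^{-1}V/N$, (A.4) gives

$$\Xi(V_k)=\eta_y(\beta'+ku/N)+O_\prec(m^{-1/2}).$$

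Because (A.5) is simultaneous, it applies at the random point $\beta'$. The average inside the conditional expectation is therefore $\Phi(t/\tau)+O_\prec(N^{-\kappa})$, uniformly in $t$. By Markov's inequality, the exceptional events have conditional probability at most $1/N$ on an overwhelming event. Combining this with (A.6) proves the lemma. ∎

### A.6 Proof of Theorem 1

Lemma 2 gives $\tau>0$. In $Z_N(y_0)$, replace each $I[Y_j\le y_0]$ by $Q_j(y_0)+e_j(y_1-\ell)$. The change is centred and has variance $O(N^{-1/2})$. The new variable is $\mathcal F_{y_1-\ell}$-measurable and converges in law to $\sigma(y_0)G_0$.

Now condition successively on $\mathcal F_{y_k-\ell},\dots,\mathcal F_{y_1-\ell}$. By Lemma 6, the joint distribution function of this variable and $\eta(y_1),\dots,\eta(y_k)$ converges to the product of the stated normal distribution functions. Lemma 4 completes the proof. ∎

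### A.7 Proof of Theorem 2

Let $y_0$ lie in a fixed compact interval interior to $\mathcal I$. For $|z|\le\log N$, define the random level

$$\alpha(z)=F(y_0)+N^{-1/2}\{Z_N(y_0)+z\}.$$

We first prove that, simultaneously in $z$,

$$N^{1/2}\{\hat\xi^*_{\alpha(z)}-y_0\}=z/f+O_\prec(N^{-\kappa}).\tag{A.7}$$

*Reduction to an occupation time.* Choose $\kappa_0\le1/10$ valid in Lemmas 4 and 6. Put $T=N^{\kappa_0/2}$ and $y(t)=y_0+tN^{-1/2}$. By Lemma 4 and (C3), with overwhelming probability $\hat F\{y(t)\}-\alpha(z)$ has the sign of $t$ whenever $|t|>T$ and $y(t)\in\mathcal I$. For $|t|\le T$,

$$N^{1/2}[\hat F\{y(t)\}-\alpha(z)]=ft-z+\eta\{y(t)\}+O_\prec(N^{-\kappa_0}).\tag{A.8}$$

By (2), the left side of (A.7) therefore lies between $U(z-h)$ and $U(z+h)$ for some $h\prec N^{-\kappa_0}$, where

$$U(z)=\int_{-T}^T\big(I[\eta\{y(t)\}\le z-ft]-I[t<0]\big)\,dt.$$

*Averaging.* Fix $z$, and subtract from the first indicator its conditional expectation given $\mathcal F_{y(t)-\ell}$. Along any progression in $t$ with step $N^{-1/4}$, the results are bounded martingale differences. There are $O(TN^{1/4})$ of them, so their sum has $L^q$ norm at most $C_qT^{1/2}N^{1/8}$.

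Integrate over the starting point of the progression, which ranges over an interval of length $N^{-1/4}$. Minkowski's inequality and Lemma 6 give

$$U(z)=\int_{-T}^T\Big\{\Phi\Big(\frac{z-ft}{\tau}\Big)-I[t<0]\Big\}\,dt+O_\prec\big(T^{1/2}N^{-1/8}+TN^{-\kappa_0}\big).$$

Over the whole line, this integral equals $E(z-\tau G_0)/f=z/f$. The tails beyond $T$ are negligible. Since $U$ is monotone, a grid makes the bound simultaneous for $|z|\le1+\log N$. This proves (A.7).

*The expansions.* Since $\phi_y$ is bounded, $|Z_N(y_0)|\le\log N$ with overwhelming probability. Taking $y_0=\xi_\alpha$ and $z=-Z_N(y_0)$ gives the quantile expansion. Taking $z=\pm N^{-\kappa/2}$ places $\hat\xi^*_{\alpha(z)}$ on either side of $y_0$. By (2), with a smaller $\kappa$,

$$N^{1/2}\{\hat F^*(y_0)-F(y_0)\}=Z_N(y_0)+O_\prec(N^{-\kappa}).\tag{A.9}$$

*Weak convergence.* We first check that $y\mapsto\phi_y$ is Hölder continuous in $L^2$. For nearby $y,y'$, choose an auxiliary sample size $N'$ of order $|y-y'|^{-2d}$, small enough that $\theta(y)\in\Theta_{y'}$. Apply the first bound of Lemma 3 at $\theta(y)$, once with centre $y$ and once with centre $y'$, taking $\chi=\operatorname{sign}(w_y-w_{y'})$. Subtraction and expectation give

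$$E|w_y-w_{y'}|\le C|y-y'|^\kappa.$$

Boundedness and the definition of $\phi_y$ then give $\|\phi_y-\phi_{y'}\|_2\le C|y-y'|^\kappa$, with a smaller $\kappa$.

By Bernstein's inequality, the largest increment of $Z_N$ between adjacent points of the $k$th dyadic grid has expectation at most $C(2^{-k\kappa}k^{1/2}+kN^{-1/2})$. Summing over $k_0\le k\le\log_2N$, and letting $N$ and then $k_0$ increase, proves asymptotic equicontinuity on a grid of mesh $O(1/N)$.

Equation (A.9) holds simultaneously on that grid. Monotonicity of $\hat F^*$ and Lipschitz continuity of $F$ extend the equicontinuity of $N^{1/2}(\hat F^*-F)$ between grid points. Finite-dimensional convergence follows from (A.9).

*Isotonic regression.* The $\alpha$-quantile of the isotonic projection is the smallest minimizer of $y\mapsto\int_{y_-}^y(\hat F-\alpha)$. For $\alpha=\alpha(z)$, the sign argument above places it in $|t|\le T$.

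We have $\eta\prec1$, and always $|\eta|\le CN^{1/2}$. Lemma 6 therefore gives $E\{\eta(y)\mid\mathcal F_{y-\ell}\}\prec N^{-\kappa_0}$. The same martingale argument, followed by a grid in $t$, yields

$$\sup_{|t|\le T}\Big|\int_0^t\eta\{y(s)\}\,ds\Big|\prec N^{-\kappa_0/2}.$$

By (A.8), the rescaled criterion is $ft^2/2-zt+O_\prec(N^{-\kappa_0/2})$, up to an additive constant. Its minimizer is $z/f+O_\prec(N^{-\kappa_0/4})$. Thus (A.7) holds for isotonic regression too, and the rest of the proof is unchanged. ∎

### A.8 Proof of Theorem 3

Take $y_0=\xi_\alpha$. By Lemma 3, $N^{-1}\sum_j\zeta_j^2\le C$ throughout $\Theta$ with overwhelming probability. Hoeffding's inequality on polynomial nets and (A.4) give $\sup_J|\eta|\le C(\log N)^{1/2}$ with probability tending to one. By the two parts of Lemma 4, $\hat F$ then stays below $\alpha$ to the left of $\xi_\alpha-c_2(\log N/N)^{1/2}$, for large $c_2$.

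For the other bound, put $t_N=\tau(\kappa_0\log N)^{1/2}$ and

$$y_r=\xi_\alpha-\frac{t_N}{2fN^{1/2}}+r\ell,\qquad 1\le r\le N^{1/4}.$$

For large $N$, $1-\Phi(t_N/\tau)\ge2N^{-2\kappa_0/3}$. By Lemma 6, with overwhelming probability each event $\{\eta(y_r)>t_N\}$ has conditional probability at least $N^{-2\kappa_0/3}$ given $\mathcal F_{y_r-\ell}$. The probability that none occurs is at most

$$(1-N^{-2\kappa_0/3})^{\lfloor N^{1/4}\rfloor}+o(1)\to0.$$

At a threshold where one occurs, Lemma 4 gives $N^{1/2}\{\hat F(y_r)-\alpha\}\ge t_N/2-O_p(1)$. Hence, with probability tending to one,

$$\hat\xi_\alpha\le\xi_\alpha-\{t_N/(2f)-1\}N^{-1/2}.$$

This proves the theorem. ∎
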